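# ON THE NUMBER OF TARGETS FOR WHICH A BIAS MUST FAIL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolpert proved that if one learning algorithm has lower expected off-training-set error than another on some target function, then the reverse holds on some other target. This paper determines how few such targets there can be. Take binary outputs, $m$ training examples, and any finite input space, sampling distribution and noise function. If the expected errors of two algorithms differ anywhere, then each wins on a fraction at least $\exp(-m-O(m^{1/3}))$ of all targets. For uniform sampling from at least $m^{5/3}$ inputs with a constant noise level $z<1/2$, this is attained up to the $O(m^{1/3})$ term. For uniform sampling and such noise, if the errors must differ appreciably on some target and the number of inputs is a large multiple of $m$, the optimal exponent is $(1-2\sqrt{z(1-z)})m$ to first order. The proofs rest on a moment inequality. A polynomial $g$ of degree $k$ on the hypercube, with values in any normed space, obeys $\|g\|_q\le(2q/p-1)^{k/2}\|g\|_p$ for $1\le p<q<\infty$. The base of this exponential is optimal for every such $p$ and $q$.

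**Keywords:** inductive bias, off-training-set error, no free lunch, moment comparison, hypercontractivity.

## 1. Introduction

Schaffer (1993) argued from experiments that overfitting avoidance is a bias, which helps on some targets and hurts on others. Wolpert (1993) proved a general form of this claim. All learning algorithms have the same off-training-set error when averaged uniformly over targets. So whenever pruning, cross-validation or any other device lowers that error on one target, it raises the error on another.

This argument produces a single losing target. The result is often summarized by saying, loosely, that there are as many losing targets as winning ones (Wolpert, 1996). But a zero sum leaves room for many small wins offset by a few large losses (Schaffer, 1994). How many losing targets must there really be? Equivalently, how much of the space of targets must one rule out before some algorithm becomes provably preferable to another?

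The current paper answers this for binary outputs. With $m$ examples the answer is a fraction $e^{-m}$, to first order in the exponent, however large the input space is.

Expected error is a polynomial of degree at most $m+1$ in the target, so the problem is to bound how rarely a nonzero polynomial of mean zero can be positive. For degree $k$ the standard bound is $e^{-2k}/4$, which comes from the inequality $\|g\|_2\le e^k\|g\|_1$ (O'Donnell, 2014, theorems 9.22 and 9.24). The best improvement known to me, due to Eskenazis and Ivanisvili (2020), replaces the base $e$ in that inequality by $2.69076$. I show that the optimal base is $\sqrt3$, and find the optimal base for every pair of exponents $1\le p<q<\infty$. The same constants hold for polynomials with values in a normed space, for which moment comparison goes back to Borell (1979). For real polynomials and $p=2$ the inequality is that of Bonami (1970).

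Section 2 sets up the formalism. Section 3 proves the moment inequality. Section 4 uses it to count losing targets, and shows that the count is sharp. Section 5 finds how the answer depends on the noise when the bias must have an appreciable effect. Section 6 discusses variations.

## 2. Expected error as a polynomial

I use the formalism of (Wolpert, 1993), with outputs labelled $\pm1$. The input space $X$ has $n$ elements, so a target $f$ is a point of the cube $\{-1,1\}^n$. A training set $L$ consists of $m\ge1$ pairs $(x_i,y_i)$. Its inputs, written $L_X$, are drawn independently from a sampling distribution $\pi$. Each label $y_i$ is $f(x_i)$, flipped independently with probability $z(x_i)$. Neither $\pi$ nor $z$ depends on $f$. A learning algorithm is a distribution $P(h\mid L)$ over hypotheses, and may be randomized.

The off-training-set error $E$ is the probability that $h$ disagrees with the noisy label of a test input, drawn from $\pi$ conditioned to lie outside $L_X$. If $\pi$ has no mass there, set $E=1/2$. The *gain* of an algorithm is
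$$G(f)=1-2E(E\mid f,m).$$
Random guessing has gain zero. Put $s(x)=1-2z(x)$, and let $\bar h_L(x)$ be the mean of $h(x)$ given $L$. Then
$$G(f)=\sum_{L_X}P(L_X)\sum_{x\notin L_X}\pi(x\mid x\notin L_X)\sum_{y_1,\dots,y_m}s(x)f(x)\,\bar h_L(x)\prod_{i=1}^m\frac{1+s(x_i)y_if(x_i)}2. \tag{1}$$
Thus $G$ has degree at most $m+1$. Each summand is odd in the variable $f(x)$, so the uniform average of $G$ is zero. This last fact is the expectation form of Wolpert's theorem 3.

Write $\langle\cdot\rangle$ for the uniform average over a cube, and $\|g\|_p=\langle|g|^p\rangle^{1/p}$. For vector-valued $g$, the symbol $|g|$ means the norm. The *fraction* of a set $B$ is $\langle1_B\rangle$. Every function on a cube has a unique expansion $g(\xi)=\sum_S\hat g(S)\prod_{i\in S}\xi_i$. This expansion defines the degree of $g$, and also defines $g$ at complex arguments.

Let $D(\nu)$ be the relative entropy of a distribution $\nu$ with respect to the uniform one. Logarithms are natural. I use the chain rule for $D$, and the Gibbs inequality: for $F\ge0$ not identically zero,
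$$\mathbb E_\nu\log F\le D(\nu)+\log\langle F\rangle, \tag{2}$$
with equality when $\nu$ is proportional to $F$.

## 3. A sharp moment inequality

The idea is to draw a point of the cube, one coordinate at a time, from a distribution that favors large values of $|g|$. Through that point we pass a complex curve. Low degree prevents $g$ from being much larger at the point than on the boundary of the curve. The curve is built so that on its boundary the conditional biases of the coordinates are in effect reduced, which lowers their cost in entropy.[1]

Fix $p\ge1$ and $0<\rho<1$. Let $\omega$ be harmonic measure on the unit circle, seen from $\rho$. For $b\in[-1,1]$, define $a\in[-\rho,\rho]$ and $c(b)$ by
$$\frac a{1+a^2}=\frac{b\rho}{1+\rho^2},\qquad c(b)=\sum_{\xi=\pm1}\frac{1+b\xi}2\,\log\frac{(1+a\rho\xi)^2}{1+a^2}. \tag{3}$$
Below, logarithms may equal $-\infty$, and terms of weight zero are omitted.

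**Lemma 1** *For each $b\in[-1,1]$ there are functions $\zeta_1(w)$ and $\zeta_{-1}(w)$, holomorphic near the closed unit disc except for at most a simple pole at $0$, and a continuous function $\chi$ on the unit circle, with the following properties. First, $\zeta_\xi(\rho)=\xi$. Second, $\int\chi\,d\omega=c(b)$. Third, for $|w|=1$ and all $U,V\ge0$,*
$$\sum_{\xi=\pm1}\frac{1+b\xi}2\;p\log\left(\frac{|1+\zeta_\xi(w)|}2U+\frac{|1-\zeta_\xi(w)|}2V\right)\le\log\frac{U^p+V^p}2+\chi(w). \tag{4}$$

Proof: By symmetry assume $b\ge0$. Using principal branches, put
$$t=\frac{\rho(w+1/w)}{1+\rho^2},\qquad A=\frac{1+bt}{1+b},\qquad u=\frac{(1+aw)^{2/p}}{(1+a^2)^{1/p}},\qquad v=\frac{(1-aw)^{2/p}}{(1+a^2)^{1/p}}.$$
At $w=\rho$ we have $t=A=1$. On the circle $t$ is real with $|t|<1$, so $0<A\le1$ there. On the circle, (3) also gives
$$|u|^p=1+bt,\qquad|v|^p=1-bt.$$

Let $\Delta=Av+(1-A)u$. Since $u(0)=v(0)$, the pole of $A$ cancels, and $\Delta$ is holomorphic near the closed disc. Moreover
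$$\frac\Delta{\sqrt{uv}}=A\left(\frac{1-aw}{1+aw}\right)^{1/p}+(1-A)\left(\frac{1+aw}{1-aw}\right)^{1/p}.$$
On the circle this is a convex combination of two numbers with positive real part, because $p\ge1$. By the minimum principle its real part is positive throughout the disc. So $\Delta$ has no zeros in the closed disc.

Define $\zeta_{-1}=-1$, and define $\zeta_1$ by
$$\frac{1+\zeta_1}2=\frac{Av}\Delta,\qquad\frac{1-\zeta_1}2=\frac{(1-A)u}\Delta.$$
Then $\zeta_1$ has at most a simple pole at $0$, has no other poles, and satisfies $\zeta_1(\rho)=1$.

Fix $w$ on the circle, and put $U'=U^p/(1+bt)$ and $V'=V^p/(1-bt)$. By convexity of the $p$'th power,
$$\left(\frac{|1+\zeta_1|}2U+\frac{|1-\zeta_1|}2V\right)^p=\left|\frac{uv}\Delta\right|^p\left(A\frac U{|u|}+(1-A)\frac V{|v|}\right)^p\le\left|\frac{uv}\Delta\right|^p\big(AU'+(1-A)V'\big).$$
The corresponding quantity for $\zeta_{-1}$ is $V^p=|v|^pV'$. Now set
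$$\chi=\frac{1+b}2\,p\log\left|\frac{uv}\Delta\right|+\frac{1-b}2\,p\log|v|.$$
By concavity of the logarithm, the left side of (4) is at most
$$\chi+\log\left[\frac{1+b}2AU'+\Big(1-\frac{1+b}2A\Big)V'\right].$$
Since $(1+b)A=1+bt$, the square bracket equals $(U^p+V^p)/2$. This proves (4).

Finally, $\chi$ is harmonic near the closed disc, so $\int\chi\,d\omega=\chi(\rho)$. Since $\Delta(\rho)=v(\rho)$, this equals $c(b)$. QED.

The next step applies lemma 1 to each coordinate in turn.

**Lemma 2** *Let $g$ have degree at most $k$ on $\{-1,1\}^n$, with values in a normed space. Let $\xi$ have a distribution $\nu$ supported where $g\ne0$, and let $b_i$ be the mean of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. Then*
$$\mathbb E_\nu\log|g|\le\log\|g\|_p+k\log\frac1\rho+\frac1p\,\mathbb E_\nu\sum_{i=1}^nc(b_i).$$

Proof: A real normed space embeds isometrically in a complex one, so assume the space is complex. For $\xi$ in the support of $\nu$, apply lemma 1 with $b=b_i$. Write $Z_i$ for the resulting function $\zeta_{\xi_i}$, and $\chi_i$ for the resulting $\chi$. Note that $Z_i$ is determined by $\xi_1,\dots,\xi_i$.

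Each $Z_i$ has at most a simple pole at $0$, so $w^kg(Z(w))$ is holomorphic near the closed disc. The logarithm of its norm is subharmonic, and $Z(\rho)=\xi$. Hence
$$k\log\rho+\log|g(\xi)|\le\int\log|g(Z(w))|\,d\omega(w). \tag{5}$$

Fix $w$ on the circle. Let $N_i$ be the $L^p$ norm of $g(Z_1(w),\dots,Z_i(w),\cdot)$ over the last $n-i$ coordinates, taken uniform on the cube. Thus $N_0=\|g\|_p$ and $N_n=|g(Z(w))|$. Let $U$ and $V$ be the values that $N_i$ takes if $Z_i(w)$ is replaced by $1$ and by $-1$. They are determined by $\xi_1,\dots,\xi_{i-1}$, and
$$N_{i-1}^p=\frac{U^p+V^p}2,\qquad N_i\le\frac{|1+Z_i(w)|}2U+\frac{|1-Z_i(w)|}2V.$$
The inequality holds by Minkowski's inequality, because $g$ is affine in its $i$'th coordinate. So (4) gives
$$\mathbb E_\nu[\,p\log N_i\mid\xi_1,\dots,\xi_{i-1}]\le p\log N_{i-1}+\chi_i(w).$$
Iterating,
$$p\,\mathbb E_\nu\log|g(Z(w))|\le p\log\|g\|_p+\mathbb E_\nu\sum_i\chi_i(w).$$
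Integrate against $\omega$ and use (5). QED.

**Theorem 1** *Let $1\le p<q<\infty$. Every $g$ of degree at most $k$ on $\{-1,1\}^n$, with values in any normed space, satisfies*
$$\|g\|_q\le(2q/p-1)^{k/2}\,\|g\|_p.$$
*No smaller base is valid for all $k$ and $n$, even for real-valued $g$.*

Proof: Assume $g\ne0$, and take $\rho=(2q/p-1)^{-1/2}$. Bonami's (1970) two-point inequality says that for this $\rho$ and all real $a$,
$$\tfrac12|1+a\rho|^{2q/p}+\tfrac12|1-a\rho|^{2q/p}\le(1+a^2)^{q/p}.$$
Apply (2) on two points, with $F(\xi)=[(1+a\rho\xi)^2/(1+a^2)]^{q/p}$. It shows that $(q/p)c(b)$ is at most the relative entropy of the two-point distribution with mean $b$. By the chain rule, lemma 2 therefore gives
$$\mathbb E_\nu\log|g|-D(\nu)/q\le\log\|g\|_p+k\log(1/\rho).$$
For $\nu$ proportional to $|g|^q$, the left side is $\log\|g\|_q$. This proves the inequality.

For optimality it suffices to consider polynomials of one standard Gaussian variable. Indeed, substituting $n^{-1/2}\sum_i\xi_i$ for that variable gives polynomials on cubes whose norms converge to the Gaussian ones.

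Let $H_k$ be the monic Hermite polynomial for the standard Gaussian. It is positive and increasing beyond $2\sqrt k$. I use two classical estimates, the second for fixed $\epsilon>0$ (Abramowitz and Stegun, 1964, 22.14.17; Szegő, 1975, theorem 8.22.9):
$$|H_k(x)|\le2\sqrt{k!}\,e^{x^2/4},\qquad H_k(2\sqrt k\cosh\epsilon)=\sqrt{k!}\,\exp\Big\{k\Big[\epsilon+\frac{1+e^{-2\epsilon}}2\Big]+o(k)\Big\}.$$
Fix $p'>p$ and let $g(x)=H_k(x\sqrt{2/p'})$. The first estimate gives $\|g\|_p=O(\sqrt{k!})$. Integrating over the unit interval that starts at $\sqrt{2p'k}\cosh\epsilon$, the second gives
$$\|g\|_q\ge\sqrt{k!}\,\exp\Big\{k\Big[\epsilon+\frac{1+e^{-2\epsilon}}2-\frac{p'}q\cosh^2\epsilon\Big]-o(k)\Big\}.$$
Choose $e^{2\epsilon}=2q/p-1$. As $p'$ decreases to $p$, the square bracket tends to $\epsilon$. So any valid base is at least $e^\epsilon$. QED.

The case needed for learning is $p=1$ with $q$ close to 1.

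**Corollary 1.1** *Let $g\ne0$ be real-valued, of degree at most $k$, where $k\ge1$. If $\langle|g|1_B\rangle\ge e^{-\theta}\|g\|_1$, then $B$ has fraction at least $\exp(-k-\frac{1+4\theta}3k^{1/3})$. In particular, if $\langle g\rangle\ge0$, then $g>0$ on a fraction at least*
$$\beta_k=\exp\big(-k-\tfrac43k^{1/3}\big).$$

Proof: Let the fraction of $B$ be $e^{-M}$. Put $\epsilon=k^{-1/3}$ and $2q-1=e^{2\epsilon}$, so that $1-1/q=\tanh\epsilon$. Hölder's inequality and theorem 1 give $e^{-\theta}\le e^{k\epsilon-M\tanh\epsilon}$. Hence
$$M\le(k\epsilon+\theta)\coth\epsilon\le(k\epsilon+\theta)\Big(\frac1\epsilon+\frac\epsilon3\Big)\le k+\frac{1+4\theta}3k^{1/3}.$$
If $\langle g\rangle\ge0$, then $B=\{g>0\}$ satisfies the hypothesis with $\theta=\log2$. QED.

## 4. Counting the targets

We can now replace the single target in Wolpert's theorem 4(i) by a fraction that does not depend on $n$.

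**Theorem 2** *Take any finite input space, sampling distribution and noise function, and any two learning algorithms. Either they have the same $E(E\mid f,m)$ for every $f$, or each has strictly lower $E(E\mid f,m)$ than the other on a fraction at least $\beta_{m+1}$ of all targets.*

Proof: By (1), the difference of the two gains has mean zero and degree at most $m+1$. If it is nonzero, apply corollary 1.1 to it and to its negative. QED.

It follows that a weak assumption about the target cannot justify any algorithm, no matter which targets the assumption excludes.

**Corollary 2.1** *Let $B$ be any set of targets of fraction less than $\beta_{m+1}$. There is a prior $P(f)$ that vanishes on $B$ and under which every algorithm has $E(E\mid m)=1/2$, for every sampling distribution and noise function.*

Proof: I use a standard separation argument (see Austrin and Håstad, 2011). Map each $f$ to the vector of its monomials of degrees $1$ through $m+1$. Suppose the origin is not in the convex hull of the images of the targets outside $B$. A separating hyperplane then gives a polynomial of mean zero and degree at most $m+1$ that is negative outside $B$. This contradicts corollary 1.1. So some prior supported outside $B$ gives all of these monomials mean zero. By (1), it gives every gain mean zero. QED.

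The exponent in these results cannot be improved. From here through section 5, $\pi$ is uniform, the noise level is a constant $z<1/2$, and $s=1-2z$. The symbols $C_1,C_2,\dots$ denote constants depending only on $z$.

I will repeatedly use one symmetry. Given which training inputs coincide with which, the distinct training inputs and the test input form a uniformly random sequence of distinct elements of $X$.

**Lemma 3** *Let $n\ge2m$, and let $\ell$ be an integer with $1\le\ell\le m/2$. There is an algorithm whose gain is at least $C_1^{-m}(m/n)^{\ell+1/2}$ on all targets except a fraction at most*
$$\exp\big(-2\ell+O(\ell^{1/3}+\ell^2/n)\big).$$
*The constant in the $O$ term is absolute.*

Proof: First I construct a suitable polynomial.[2] Let $e_j(f)$ be the $j$'th elementary symmetric polynomial, and put $K_j=e_j/\binom nj^{1/2}$ and $\sigma=K_1$. The $K_j$ are orthonormal. The average $\langle\sigma K_iK_j\rangle$ vanishes unless $|i-j|=1$, and
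$$\langle\sigma K_jK_{j+1}\rangle=\sqrt{(j+1)(1-j/n)}.$$
Let $J=\lceil\ell^{1/3}\rceil$. Let $F$ be $\sum_{i=1}^J\sin\big(\frac{i\pi}{J+1}\big)K_{\ell-J+i}$, scaled so that $\|F\|_2=1$. (In this proof $\pi$ is the number.) Then
$$2\cos\Big(\frac\pi{J+1}\Big)\sqrt{(\ell-J)(1-\ell/n)}\le\langle\sigma F^2\rangle\le2\sqrt\ell.$$
Set $\tau=\langle\sigma F^2\rangle/(1+1/\ell)$ and
$$g=(\tau-\sigma)(F^2+1/\ell).$$
This polynomial is nonzero and symmetric, has mean zero, and has degree at most $2\ell+1$. It is at least $\ell^{-2}$ unless $\sigma>\tau-1/\ell$. We have $\tau-1/\ell\ge2\sqrt\ell\,(1-O(\ell^{-2/3}+\ell/n))$, so Hoeffding's inequality gives the stated bound on the exceptional fraction. Also, by theorem 1,
$$\|g\|_2\le\|\tau-\sigma\|_4\,(\|F\|_8^2+1)\le(2\sqrt\ell+2)(7^\ell+1)\le32^\ell.$$

Next I realize a multiple of $g$ as a gain. For $1\le j\le2\ell+1$, consider the following rule. Take the first label seen at each of the first $j-1$ distinct training inputs, and guess their product everywhere. If there are too few distinct inputs, guess randomly. The gain of this rule is $p_js^je_j/\binom nj$, where $p_j\ge(1-m/n)^m\ge2^{-m}$ is the probability of having enough distinct inputs.

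Write $g=\sum_{j\ge1}\mu_je_j/\binom nj$, so that $|\mu_j|\le32^\ell\binom nj^{1/2}$. Put $\Lambda=\sum_j|\mu_j|/(p_js^j)$. Use rule $j$ with probability $|\mu_j|/(\Lambda p_js^j)$, reversing its guess if $\mu_j<0$. The resulting gain is $g/\Lambda$. Finally, for any $r\ge0$,
$$\sum_{j\le r}\binom nj\le(n/m)^r\sum_j\frac{m^j}{j!}=e^m(n/m)^r. \tag{6}$$
Hence $\ell^2\Lambda\le C_1^m(n/m)^{\ell+1/2}$. QED.

**Theorem 3** *For uniform sampling, a constant noise level $z<1/2$, and $n\ge2m\ge4$, some algorithm is strictly better than random guessing on all targets except a fraction at most $\exp(-m+O(m^{1/3}+m^2/n))$.*

Proof: Take $\ell=\lfloor m/2\rfloor$ in lemma 3. QED.

For $n\ge m^{5/3}$, theorems 2 and 3 together show that the least possible fraction of losing targets is $\exp(-m+O(m^{1/3}))$. Corollary 2.1 is sharp in the same sense, since every prior that excludes the exceptional targets of theorem 3 favors that algorithm over random guessing.

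## 5. Noise, and biases with an appreciable effect

The noise level does not appear in theorem 3. But that theorem does not promise a gain of useful size on any target, whereas a bias such as pruning is adopted in order to gain substantially somewhere. Once this is required, the noise matters. Define
$$\Gamma(b)=1-\sqrt{1-b^2},\qquad\kappa=\Gamma(s)=1-2\sqrt{z(1-z)}.$$
This section shows that the exponent $m$ becomes $\kappa m$. For example, $\kappa=0.4$ when $z=0.1$. Throughout, $k=m+1\le n$.

**Lemma 4** *Let $g$ be a gain, or half the difference of two gains. The part of $g$ of degree greater than $R$ has $L^2$ norm at most $(k/n)^{R/2}$.*

Proof: Condition on the training inputs and the test input, and let $T$ be the set of these inputs. This writes $g$ as the expectation of a random function $\phi$, where $|\phi|\le1$ and $\phi$ depends only on the values of $f$ on $T$. The distribution of $T$ is invariant under permutations of $X$, and $|T|\le k$. By Cauchy–Schwarz,
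$$\hat g(S)^2\le P(S\subseteq T)\,\mathbb E\,\hat\phi(S)^2\le(k/n)^{|S|}\,\mathbb E\,\hat\phi(S)^2.$$
Sum over $|S|>R$ and use Parseval's identity. QED.

**Theorem 4** *Assume uniform sampling and a constant noise level $z<1/2$. For each $0<\delta<1$ there is a $C=C(z,\delta)$ such that the following holds for $m\ge C$ and $n\ge Cm$. If the values of $E(E\mid f,m)$ for two algorithms differ by at least $e^{-m/C}$ on some target, then each algorithm beats the other on a fraction at least $e^{-(\kappa+\delta)m}$ of all targets.*

Proof: Let $g$ be the difference of the expected errors. By renaming the outputs at each input, assume that $|g(f^*)|\ge e^{-m/C}$ for the target $f^*\equiv1$. The plan is to show that $g$ is dominated by its terms of degree at most about $\kappa m$.

Put $r=(\kappa+\delta/3)k$. On $\{-1,1\}^k$ let
$$W(y)=\prod_{i=1}^k\big(\sqrt{1-\kappa/2}+\sqrt{\kappa/2}\;y_i\big),\qquad\text{so that}\qquad W^2=\prod_{i=1}^k(1+sy_i).$$
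Let $W_0$ be the part of $W$ of degree at most $r/2$, and let $Q=W_0^2$. The quantity $\|W-W_0\|_2^2$ is the probability that a binomial variable with parameters $k$ and $\kappa/2$ exceeds $r/2$. By Hoeffding's inequality and Cauchy–Schwarz,
$$\|W^2-Q\|_1\le2e^{-\delta^2k/36}.$$
The polynomial $Q$ is symmetric, has degree at most $r$, and has $\|Q\|_1\le1$. So its coefficient $Q_j$ on sets of size $j$ has $|Q_j|\le1$. Define a function $\psi$ of the target by $\hat\psi(S)=s^{-|S|}Q_{|S|}$, with $Q_j=0$ for $j>k$. By (6),
$$\|\psi\|_2^2\le s^{-2k}e^m(n/m)^r.$$

Now take $\phi$ and $T$ as in the proof of lemma 4. Let $N$ be the number of training inputs that repeat an earlier one. Define $\Phi$ by $\hat\Phi(S)=s^{-|S|}\hat\phi(S)$. This transformation acts one coordinate at a time. At an input that occurs once, it simply undoes the averaging over that input's noisy label. At a repeated input, it multiplies the supremum norm by at most $1/s$. The difference of the errors given all the labels is at most 1 in absolute value, so $|\Phi|\le s^{-N}$.

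View $\Phi$ as a function on $\{-1,1\}^k$, adding unused coordinates if necessary. Comparing coefficients gives $\phi(f^*)=\langle\Phi W^2\rangle$ and $\langle\phi\psi\rangle=\langle\Phi Q\rangle$. Each training input is a repeat with conditional probability at most $m/n$, so $\mathbb E\,s^{-N}\le e^{m^2/(ns)}$. For large $C$ it follows that
$$|g(f^*)-\langle g\psi\rangle|\le2e^{-\delta^2k/36+m^2/(ns)}\le\tfrac12e^{-m/C}.$$
Therefore $\|g\|_2\ge|\langle g\psi\rangle|/\|\psi\|_2\ge C_2^{-m}(m/n)^{r/2}$.

Put $R=(\kappa+2\delta/3)k$. Split $g=g_1+g_2$ into its parts of degree at most $R$ and greater than $R$. By lemma 4, for large $C$,
$$\|g_2\|_2\le C_3^m(m/n)^{\delta k/6}\|g\|_2\le\tfrac1{12}3^{-k/2}\|g\|_2.$$
Theorem 1 then gives $\|g_1\|_1\ge3^{-k/2}\|g_1\|_2\ge6\|g_2\|_1$. Let $B$ be either $\{g>0\}$ or $\{g<0\}$. Since $\langle g\rangle=0$,
$$\langle|g_1|1_B\rangle\ge\tfrac12\|g\|_1-\|g_2\|_1\ge\tfrac12\|g_1\|_1-\tfrac32\|g_2\|_1\ge\tfrac14\|g_1\|_1.$$
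By corollary 1.1, $B$ has fraction at least $\exp(-R-3R^{1/3})$. This exceeds $e^{-(\kappa+\delta)m}$ for large $C$. QED.

To attain this exponent, I will validate a hypothesis with a test that has no terms of low degree. The existence of such a test is a second consequence of lemma 2.

**Lemma 5** *Fix $0<s'<1$ and $0<\gamma<\Gamma(s')$. For all large $K$ there is a function $\varphi:\{-1,1\}^K\to[-1,1]$ that has no terms of degree at most $\gamma K$, and that equals 1 on the set $B=\{\xi:\sum_i\xi_i\ge s'K\}$.*

Proof: Let $g$ be real, of degree at most $\gamma K$, and not identically zero on $B$. Apply lemma 2 with $p=1$ and with $\nu$ proportional to $|g|1_B$. By (2) and (3), $c(b)$ minus the relative entropy of the two-point distribution with mean $b$ is at most
$$\log\frac{1+a^2\rho^2}{1+a^2}\le-(1-\rho^2)\frac{a^2}{1+a^2}=-\frac{1-\rho^2}2\,\Gamma\Big(\frac{2\rho b}{1+\rho^2}\Big).$$
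The function $\Gamma$ is convex, and increasing on $[0,1]$. Also $\mathbb E_\nu\sum_ib_i\ge s'K$, because $\nu$ is supported on $B$. So the chain rule and Jensen's inequality give
$$\log\langle|g|1_B\rangle=\mathbb E_\nu\log|g|-D(\nu)\le\log\|g\|_1+K\Big[\gamma\log\frac1\rho-\frac{1-\rho^2}2\,\Gamma\Big(\frac{2\rho s'}{1+\rho^2}\Big)\Big].$$
Fix $\rho$ close enough to 1 that the square bracket is negative. For large $K$ we get $\langle|g|1_B\rangle\le\langle|g|1_{B^c}\rangle$ for every $g$ of degree at most $\gamma K$.

The map taking the restriction of such a $g$ to $B^c$ to the number $-\langle g1_B\rangle$ is therefore a well-defined functional, of norm at most 1 on a subspace of $L^1(B^c)$. By the Hahn–Banach theorem it is represented by a function $\varphi$ on $B^c$ with $|\varphi|\le1$. Set $\varphi=1$ on $B$. Then $\langle g\varphi\rangle=0$ for all these $g$. QED.

**Theorem 5** *Assume uniform sampling and a constant noise level $z<1/2$. For each $0<\delta<\kappa$ there is a $C=C(z,\delta)$ such that the following holds for $m\ge C$ and $n\ge Cm$. For any algorithm $P_1(h\mid L)$ and any $m_0\le\delta m/10$, there is an algorithm $P_2(h\mid L)$ such that*

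*i) for every target, $E_2(E\mid f,m)-z\le C\,[E_1(E\mid f,m_0)-z]+e^{-m/C}$;*

*ii) $E_2(E\mid f,m)<1/2$ on all targets except a fraction at most $e^{-(\kappa-\delta)m}$.*

Proof: Choose $0<s'<s$ with $\Gamma(s')>\gamma=\kappa-\delta/5$. Put $K=\lfloor(1-\delta/5)m\rfloor$, and take $\varphi$ from lemma 5.

Define an intermediate algorithm as follows. Run $P_1$ on the first $m_0$ examples, obtaining $h$. Among the remaining examples, take the first $K$ whose inputs have not occurred earlier. If there are fewer than $K$, guess randomly. Otherwise form the vector $\xi$ of their agreements $y_ih(x_i)$. Output $h$ with probability $(1+\varphi(\xi))/2$, and $-h$ otherwise. Call the gain of this algorithm $G_1$.

Let $G_0$ be the gain from lemma 3, with $\ell=\lfloor(\kappa-3\delta/5)m/2\rfloor$. The algorithm $P_2$ runs the algorithm of lemma 3 with probability $e^{-m}$, and the intermediate algorithm otherwise.

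To prove (i), let $\epsilon$ be the expected proportion of the inputs outside the first $m_0$ examples on which $h\ne f$. Then $E_1(E\mid f,m_0)=z+s\epsilon$. The final test input is uniform on those same inputs, so always outputting $h$ would also give error $z+s\epsilon$. It remains to bound the probability of not outputting $h$.

Having too few new inputs requires more than $\delta m/10$ repeats. For large $C$ this has probability at most $2^m(m/n)^{\delta m/10}\le e^{-m}$. Put $\eta=(s-s')/2$. If the average of $\xi$ is below $s'$, then either the $K$ noise signs have average below $s-\eta$, or $h\ne f$ on more than a proportion $\eta/2$ of the $K$ inputs. By the inequalities of Hoeffding and Markov, $P_2$ fails to output $h$ with probability at most
$$2e^{-m}+e^{-\eta^2K/2}+2\epsilon/\eta.$$
This proves (i).

To prove (ii), fix all the inputs, the first $m_0$ labels, and $h$. The conditional gain of the intermediate algorithm involves $f$ only at the $K$ new inputs and the test input. By the choice of $\varphi$, all of its terms have degree greater than $\gamma K$. The probability of what was fixed involves $f$ only at the first $m_0$ inputs, which are different variables. So all terms of $G_1$ have degree greater than $\gamma K$, and lemma 4 gives $\|G_1\|_2^2\le(k/n)^{\gamma K}$.

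The gain of $P_2$ is $(1-e^{-m})G_1+e^{-m}G_0$. It is positive unless $f$ is exceptional for lemma 3 or $|G_1(f)|\ge e^{-m}C_1^{-m}(m/n)^{\ell+1/2}$. For large $C$, the first set has fraction at most $\frac12e^{-(\kappa-\delta)m}$. By Chebyshev's inequality, the second has fraction at most $C_4^m(m/n)^{\gamma K-2\ell-1}$. Since $\gamma K-2\ell-1\ge\delta m/5-2$, this too is at most $\frac12e^{-(\kappa-\delta)m}$ for large $C$. QED.

As an example, let $m$ and $n/m$ tend to infinity, and take any nonempty class of $e^{o(m)}$ targets, such as a class of sufficiently small decision trees. Minimizing training error over the class on $\lfloor\delta m/10\rfloor$ examples gives error $z+o(1)$ on each of its members. By theorem 5, with $\delta$ decreasing slowly, one can achieve error $z+o(1)$ on the class while beating random guessing on all but a fraction $e^{-(\kappa-o(1))m}$ of all targets. By theorem 4, no algorithm that learns the class has a better exponent.

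## 6. Variations

Schaffer's experiments used the conventional error function, in which the test input may lie in the training set. The expected error is then still a polynomial of degree at most $m+1$. If $z(x)\le1/2$ everywhere, its uniform average is minimized by any algorithm that guesses the majority label at each training input. By corollary 1.1, such an algorithm beats every rival on a fraction at least $\beta_{m+1}$ of all targets, unless the two have identical expected errors.

One can also score algorithms by the expectation of a polynomial of degree $j$ in the off-training-set error. That score has degree at most $m+j$ in $f$. Its uniform average is the same for all algorithms, since by Wolpert's theorem 3 the whole distribution $P(E\mid m)$ is the same for all algorithms under a uniform prior. So theorem 2 holds for such scores, with $\beta_{m+j}$ in place of $\beta_{m+1}$.

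These results have limits. They count wins and losses without regard to size, and lemma 4 shows that for uniform sampling with $n\gg m$, most wins and losses are small. The algorithms of theorems 3 and 5 are built to be extremal, so a particular pruning method may lose on far more targets than they do. Finally, the argument of section 3 is specific to two-valued coordinates. I have not determined the optimal exponent for three or more output values.

## Notes

1. Choosing a perturbation adaptively and paying for it in relative entropy is the idea behind stochastic proofs of functional inequalities; see (Lehec, 2013). Bounding a weighted polynomial of one variable through its values on an interval is the method of Mhaskar and Saff (1984). Eskenazis and Ivanisvili (2020) apply complex analysis to the parameter of the noise operator, which moves all coordinates in the same way. Here each coordinate follows its own curve, chosen in the light of the earlier coordinates.

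2. Polynomials of this kind, a linear factor times a square built from Krawtchouk polynomials, are familiar from linear programming bounds for codes (McEliece et al., 1977).
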